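\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{cite}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cY}{{\mathcal{Y}}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\DeclareMathOperator*{\Min}{minimize\quad}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\begin{document}

\title{The asymptotically sharp gain threshold of delayed entropic\\ dual gradient methods for proportional fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the entropic dual gradient method with delays for proportionally fair network utility maximization. In discrete time it is a non-Euclidean dual incremental aggregated gradient method, and in continuous time it is Kelly's fair dual algorithm. The latter is locally stable at nondegenerate equilibria whenever its gain, the normalized stepsize times the delay, is below $\pi/2$. We show that no absolute bound on the gain ensures global convergence, and we find the correct bound. For networks with equal capacities and at most $n$ sources per link, the threshold gain for convergence from every positive starting point is $(2\log n+O(\log\log n))/n$ as $n\to\infty$. Convergence below the threshold allows heterogeneous stepsizes and heterogeneous, time-varying source delays. It extends to unequal capacities, with $n$ replaced by a width parameter, and to random coordinate updates. Failure above the threshold is proved for full updates and very large $n$, on a network in which all capacities, all stepsizes and all delays are equal.
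\end{abstract}

\section{Introduction}
A basic model for sharing a set $J$ of links among a set $I$ of sources is the proportional fairness problem \cite{KMT}
\begin{equation}\label{p}
\Min_{x>0} -\sum_{i\in I}w_i\log x_i\qquad \mbox{subject to}\quad \sum_{i\in I_j}x_i\le c_j,\quad j\in J.
\end{equation}
Here source $i$ has a weight $w_i>0$ and a route $J_i\subseteq J$, link $j$ has a capacity $c_j>0$, and $I_j:=\{i: j\in J_i\}$. Up to a constant, the dual problem is
\begin{equation}\label{d}
\Min_{y\ge0} D(y):=-\sum_{i\in I}w_i\log\Big(\sum_{j\in J_i}y_j\Big)+\sum_{j\in J}c_jy_j.
\end{equation}
A dual gradient method lets each link adjust its price $y_j$ according to its own load. This load is made up of rates that the sources computed from old prices. Since both $|I|$ and $|J|$ are large, the main question is how the stepsize has to depend on the delays and on the size of the network.

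For general separable problems, Zhang, Dai and Guo \cite{ZDG} introduced the random dual coordinate incremental aggregated gradient (RDCIAG) method, with network utility maximization as one application. They proved linear convergence for strongly convex primal components, under a growth condition and for bounded iterates. Their stepsize decreases with $|I|$, with the largest delay and with a global Lipschitz constant. The asynchronous method of Low and Lapsley \cite{LL} has a restriction of the same kind. The gradient of $D$ has no global Lipschitz constant, and its natural geometry is the entropic one, in which prices are updated multiplicatively. A non-Euclidean version of the RDCIAG method was left open in \cite{ZDG}; see \cite{Bertsekas,ZDGP} for other nonquadratic aggregated methods.

In continuous time the entropic method is the \emph{fair dual algorithm} of Kelly \cite{Kelly}, and its local theory suggests that the size of the network plays no role. Call the product of a link's normalized stepsize and the delay of its sources the \emph{gain}. Building on \cite{JT,PDL,Vinnicombe}, Kelly showed that a nondegenerate equilibrium of any network is locally stable if the gain is below $\pi/2$. For one source and one link the algorithm is Wright's equation \cite{Wright}, and there the same condition gives global convergence \cite{BJ}. Global results with delays are also known for primal algorithms \cite{YDS,PP} and for a related protocol on a single bottleneck \cite{VAR}. The closest result for general networks is due to Cheung and Cole \cite{CC}, who extended \cite{CCD}. They proved that an asynchronous multiplicative price update converges in Leontief Fisher markets, which include \eqref{p}, with an absolute constant as stepsize. However, their update truncates the excess demand. We know of no earlier work that decides whether some absolute bound on the gain makes the untruncated method globally convergent on all networks.

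In this paper, we show that there is no such bound, and we determine what replaces it. Let $\alpha^*(n)$ be the threshold gain for global convergence on networks of width at most $n$; the definitions are given in Sections 2 and 3. For equal capacities, the width is the largest number of sources that share a link. Our main result, Theorem \ref{thm:main}, states that for all sufficiently large $n$,
\begin{equation}\label{main}
\frac{2\log n-3\log\log n-4}{n}\ \le\ \alpha^*(n)\ \le\ \frac{2\log n+9\log\log n}{n}.
\end{equation}
The lower bound does not depend on the number of links, the route lengths, the weights or the starting point. It also holds for the entropic RDCIAG method, with almost sure convergence. The upper bound concerns full updates, in continuous or discrete time. It comes from a network with unit capacities, a common stepsize and a common delay, on which some links are overloaded by a factor $(1-o(1))n$ again and again.

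The constant $2$ can be understood as follows. At gain $\alpha$, a link that is overloaded by a factor $n$ raises its price by a factor of about $e^{\alpha n}$ before its sources react. To cause such an overload elsewhere, this price has to displace the traffic that holds back $n$ other sources, each at an $n$-fold price. The two effects balance at $e^{\alpha n}\approx n^2$. Our example is a ring around which the overshoot travels forever, like a re-entrant pulse in an excitable medium \cite{WR}. Our convergence proof uses the relative entropy in the spirit of passivity arguments \cite{WA}, together with a time-domain form of the round-trip symmetry of \cite{JT,Vinnicombe}. Its new ingredient is an overshoot lemma, which saves a factor $\alpha$ over the pointwise estimate and thereby doubles the admissible gain.

Section 2 collects the notation and some elementary inequalities. Section 3 puts the discrete and continuous methods into one scheme. Section 4 proves convergence, and Section 5 constructs the example and derives \eqref{main}. Section 6 concludes.

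\section{Preliminaries and preliminary results}
A \emph{network} is an instance of \eqref{p} in which $I$ and $J$ are finite and all $I_j$ and $J_i$ are nonempty. Logarithms are natural, $[a]_+:=\max\{a,0\}$ and $[a]_-:=[-a]_+$. Problem \eqref{p} has a unique solution $\bar x>0$. Put
$$\bar q_i:=w_i/\bar x_i,\qquad s_j:=c_j-\sum_{i\in I_j}\bar x_i\ge0 .$$
By the KKT conditions, the solution set of \eqref{d} is nonempty and equals
\begin{equation}\label{dualset}
\cY=\Big\{y\ge0:\ \sum_{j\in J_i}y_j=\bar q_i\ \ (i\in I),\quad s_jy_j=0\ \ (j\in J)\Big\}.
\end{equation}
We assume neither uniqueness of the dual solution nor strict complementarity.

\begin{definition}[Width]
Let $\bar c_i:=\max_{j\in J_i}c_j$. The width of the network is
$$\omega:=\max_{j\in J}\frac1{c_j}\sum_{i\in I_j}\bar c_i\ \ge 1.$$
\end{definition}

If all capacities are equal, then $\omega=\max_j|I_j|$. For $z,\zeta>0$, which will be a current and a delayed normalized route price, define
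$$\sG:=\Big(\sqrt z-\frac1{\sqrt\zeta}\Big)^2,\quad \sH:=\Big(\sqrt{\frac z\zeta}-1\Big)^2,\quad \sF:=z\Big(\frac1\zeta-1\Big)^2,\quad \Phi(z):=\max\Big\{\frac1z,3\Big\}.$$
The function $\Phi$ is convex and nonincreasing. Proofs that do not follow their statements are given in the appendix.

\begin{proposition}\label{prop:elem}
For all $z,\zeta>0$ the following hold.
\begin{itemize}
\item[(i)] $(z-1)(1/\zeta-1)=\sH-\sG$.
\item[(ii)] $\max\{1,z\}(1/\zeta-1)^2\le(1+1/\zeta)(\sG+\sH)$. In particular, $1/\zeta\le6(\sG+\sH)$ if $\zeta\le1/2$.
\item[(iii)] If $z\le E\zeta$, then $\sF\le7(\sG+\sH)+2E\,[\Phi(\zeta)-\Phi(z)]_+$.
\end{itemize}
\end{proposition}

\section{The entropic algorithm}

\subsection{Warm-up: the entropic dual incremental aggregated gradient method}
Let $\rho_j>0$ be the normalized stepsize of link $j$. Apply the scheme of \cite{ZDG} to \eqref{d}, and replace its quadratic proximal term by $c_j/\rho_j$ times the Bregman distance of $y_j\log y_j$. This gives
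\begin{equation}\label{disc}
x_i^k=\frac{w_i}{\sum_{l\in J_i}y_l^{k-\tau_k^i}},\qquad v_j^k=\frac1{c_j}\sum_{i\in I_j}x_i^k-1,\qquad y_j^{k+1}=y_j^k\exp(\rho_jv_j^k),
\end{equation}
where $\tau_k^i\in\{0,\dots,T_i-1\}$ and $y^k=y^0>0$ for $k<0$. In the \emph{full} version, every price is updated at every iteration. In the \emph{entropic RDCIAG method}, only $y_{j_k}$ is updated. The index $j_k$ is drawn uniformly from $J$, independently of the past and after the delays $\tau_k^i$ have been fixed.

\subsection{The fair dual algorithm and a unified scheme}
In a communication network, the flow of source $i$ reaches link $j\in J_i$ after a forward delay $\phi_{ij}$. Let $T_i>0$, and let $\tau_i(\cdot)$ be a measurable function with $0\le\phi_{ij}\le\tau_i(t)\le T_i$. We consider, for almost all $t\ge0$,
\begin{equation}\label{flow}
\left\{\begin{array}{ll}
\dot y_j(t)=\rho_jy_j(t)v_j(t),\qquad & \displaystyle v_j(t)=\frac1{c_j}\sum_{i\in I_j}x_i(t-\phi_{ij})-1,\\[12pt]
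\displaystyle x_i(t)=\frac{w_i}{q_i(t-\tau_i(t))}, & \displaystyle q_i(t)=\sum_{j\in J_i}y_j(t+\phi_{ij}),
\end{array}\right.
\end{equation}
with a positive continuous initial history on $[-2\max_iT_i,0]$. The system is causal because $\phi_{ij}\le\tau_i(t)$. Since $v_j\ge-1$, prices decay at most exponentially, so rates are bounded on bounded intervals. The right-hand side is locally Lipschitz in the prices. Hence there is a unique positive, locally Lipschitz solution on $[0,\infty)$. Differential inequalities below are meant almost everywhere.

If $\tau_i\equiv T_i$, then \eqref{flow} is Kelly's fair dual algorithm with round-trip times $T_i$ and return delays $T_i-\phi_{ij}$. If $\phi_{ij}=0$ and $\tau_i(t)=t-k+\tau_k^i$ on $[k,k+1)$, then $y(k)$ is the $k$th iterate of the full version of \eqref{disc}.

\begin{definition}[Gain and threshold]
The scheme \eqref{disc} or \eqref{flow} has gain at most $\alpha$ if $\rho_jT_i\le\alpha$ whenever $j\in J_i$. The threshold $\alpha^*(n)$ is the supremum of all $\alpha$ such that $x(t)\to\bar x$ for every solution of \eqref{flow} with gain at most $\alpha$ on every network of width at most $n$.
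\end{definition}

\section{Convergence analysis}
Throughout this section the gain is at most $\alpha\le2/5$, and $\Omega>e^\alpha\omega$ is a fixed number. We first bound the overloads that can persist.

\begin{proposition}\label{prop:bound}
For every solution of \eqref{flow} and all large $t$,
\begin{equation}\label{apriori}
x_i(t)\le\frac\Omega\omega\,\bar c_i,\qquad v_j(t)\le\Omega-1,\qquad e^{-\alpha}\le\frac{q_i(t)}{q_i(t-\tau_i(t))}\le e^{\alpha(\Omega-1)} .
\end{equation}
Moreover, $y_j$, $q_i$ and $1/q_i$ are bounded and Lipschitz on $[0,\infty)$.
\end{proposition}

Fix a solution and a time $t_0$ such that \eqref{apriori} holds from $t_0-2\max_iT_i\geq0$ on. We write $\int$ for the integral over $[t_0,t]$, and $O(1)$ for a quantity that is bounded uniformly in $t$. Shifting the argument of a bounded integrand by a constant changes its integral by $O(1)$. Let
$$z_i(t):=q_i(t)/\bar q_i,\qquad \zeta_i(t):=z_i(t-\tau_i(t))=\bar x_i/x_i(t),$$
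and let $G_i,H_i,F_i$ be the values of $\sG,\sH,\sF$ at $(z_i(t),\zeta_i(t))$. Put
$$G:=\sum_iw_iG_i,\qquad H:=\sum_iw_iH_i,\qquad F:=\sum_iw_iF_i,\qquad S:=\sum_js_jy_j .$$
For $\bar y\in\cY$ we use the Lyapunov function
$$\Gamma(y):=\sum_{j\in J}\frac{c_j}{\rho_j}\Big(y_j-\bar y_j-\bar y_j\log\frac{y_j}{\bar y_j}\Big)\ge0,$$
in which the logarithmic term is omitted if $\bar y_j=0$.

The analysis rests on two lemmas. The first identifies $G+S$ as the descent and $H$ as the error caused by the delays.

\begin{lemma}[\textbf{Energy lemma}]\label{lem:energy}
We have
\begin{align}
\Gamma(y(t))&=\int(H-G-S)+O(1),\label{energy}\\
\int H&\le\frac{\alpha^2\Omega}4\int(F+S)+O(1).\label{error}
\end{align}
If $x(t)\to\bar x$, then the $O(1)$ term in \eqref{energy} has a limit.
\end{lemma}

It remains to compare $F$ with $G+H$. At a given time their ratio can be of order $e^{\alpha\Omega}$, and this estimate only allows gains up to about $(\log\omega)/\omega$. However, the ratio is large only when a very low route price rises sharply. Such a price needs about $1/\alpha$ delay periods to fall again, and the second lemma exploits this.

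\begin{lemma}[\textbf{Overshoot lemma}]\label{lem:over}
Let $K:=7+12\alpha e^{\alpha\Omega}$. Then $\int F\le K\int(G+H)+O(1)$.
\end{lemma}

\subsection{The convergence result}

\begin{theorem}\label{thm:conv}
Consider a network of width $\omega$, and assume that the gain is at most $\alpha$, where
\begin{equation}\label{cond}
\alpha^2e^\alpha\omega\,\big(7+12\alpha\exp(\alpha e^\alpha\omega)\big)<2 .
\end{equation}
\begin{itemize}
\item[(i)] For every solution of \eqref{flow}, $x(t)\to\bar x$ and $y(t)$ converges to a point of $\cY$. In particular, this holds for Kelly's fair dual algorithm and for the full version of \eqref{disc}.
\item[(ii)] For the entropic RDCIAG method, $x^k\to\bar x$ almost surely from every $y^0>0$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\omega\ge1$, condition \eqref{cond} implies $\alpha<2/5$. Choose $\Omega>e^\alpha\omega$ such that $\alpha^2\Omega K<2$.

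(i) As $\Gamma\ge0$, \eqref{energy} gives $\int(G+S)\le\int H+O(1)$. By \eqref{error} and Lemma \ref{lem:over},
\begin{equation}\label{loop}
\int H\le\frac{\alpha^2\Omega K}4\int(G+H+S)+O(1)\le\frac{\alpha^2\Omega K}2\int H+O(1).
\end{equation}
Hence $H$, $G$ and $S$ are integrable on $[t_0,\infty)$. The functions $z_i$ and $\zeta_i$ are bounded above and away from zero. So $(\zeta_i-1)^2$ is integrable by Proposition \ref{prop:elem}(ii), and $(z_i-\zeta_i)^2$ is integrable because $H_i$ is. The nonnegative Lipschitz functions $(z_i-1)^2$ and $s_jy_j$ are therefore integrable, and so they tend to zero. It follows that $\zeta_i\to1$, that is, $x(t)\to\bar x$.

Next, $c_j\dot y_j=\rho_jy_j\big(\sum_{i\in I_j}(x_i(t-\phi_{ij})-\bar x_i)-s_j\big)\to0$. Together with $q_i(t)\to\bar q_i$, this gives $\sum_{j\in J_i}y_j(t)\to\bar q_i$. By \eqref{dualset}, every cluster point of $y(t)$ lies in $\cY$. Take one of them as $\bar y$. Then $\Gamma(y(t))$ tends to zero along a subsequence, and it has a limit by Lemma \ref{lem:energy}. Thus $y(t)\to\bar y$.

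(ii) Let $q_i^k:=\sum_{j\in J_i}y_j^k$ and $\underline q_i:=w_i\omega/(\Omega\bar c_i)$. Always $q_i^{k+1}\ge e^{-\alpha/T_i}q_i^k$. If $q_i^k\le e^{\alpha/T_i}\underline q_i$, then $x_i^k/\bar c_i\ge e^{-\alpha}\Omega/\omega>1$. In that case no price on route $i$ decreases, and a selected one grows at least by a fixed factor. Hence the set $\{q_i\ge\underline q_i\}$ is absorbing and is reached almost surely. After a finite stopping time $k_0$ we therefore have $x_i^k\le\Omega\bar c_i/\omega$ and $v_j^k\le\Omega-1$, and the prices are bounded as in the proof of Proposition \ref{prop:bound}. We condition on the history up to $t_0:=k_0+2\max_iT_i$, which makes these bounds deterministic.

For $t\in[k,k+1)$, define the virtual prices $\tilde y_j(t):=y_j^k\exp(\rho_jv_j^k(t-k))$ for \emph{all} $j$. Define $z_i$ and $S$ from $\tilde y$, and put $\zeta_i(t):=\bar x_i/x_i^k$. Then $e^{-\alpha}\le z_i/\zeta_i\le e^{\alpha(\Omega-1)}$ as before. Let $\EE_k$ denote the expectation over $j_k$. Since $\Gamma$ is separable, the computation behind \eqref{energy} gives
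$$\EE_k\Gamma(y^{k+1})-\Gamma(y^k)=\frac1{|J|}\int_k^{k+1}(H-G-S)\,dt .$$
Each actual increment of $\sqrt{y_j}$ is either zero or the virtual increment, so the proof of \eqref{error} holds pathwise with $\tilde y$. In the proof of Lemma \ref{lem:over}, only \eqref{updown} needs a new argument, and we prove it in expectation.

Fix $i$ and let $z^k:=z_i(k)$. Put $a_k:=[\Phi(z^k)-\Phi(z^{k+1})]_+$ and $b_k:=[\Phi(z^{k+1})-\Phi(z^k)]_+$, and let $\Delta_j$ be the value of $z^{k+1}-z^k$ when $j_k=j$. Since $\Phi$ is convex and nonincreasing, for $t\in[k,k+1)$ and $z':=e^{-\alpha/T_i}z^k$ we have
\begin{align*}
\Phi(z^k)-\Phi(z_i(t))&\le\sum_j\big(\Phi(z^k)-\Phi(z^k+[\Delta_j]_+)\big)=|J|\,\EE_ka_k,\\
|J|\,\EE_kb_k&=\sum_j\big(\Phi(z^k-[\Delta_j]_-)-\Phi(z^k)\big)\le\Phi(z')-\Phi(z^k).
\end{align*}
The last difference vanishes unless $z'<1/3$. In that case $\zeta_i(t)\le e^\alpha z'\le1/2$, and the difference is at most $\alpha/(T_iz')\le6\alpha e^\alpha(G_i+H_i)/T_i$. Also $\Phi(\zeta_i(t))-\Phi(z^k)\le\sum_{r=k-T_i+1}^{k-1}a_r$ and $\sum a_k=\sum b_k+O(1)$. As $T_i-1+|J|\le T_i|J|$, we obtain
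$$\EE\int[\Phi(\zeta_i)-\Phi(z_i)]_+\le T_i|J|\sum_k\EE b_k+O(1)\le6\alpha e^\alpha\,\EE\int(G_i+H_i)+O(1).$$
Thus \eqref{loop} holds in expectation, and $G+H$ is almost surely integrable. Proposition \ref{prop:elem}(ii) now gives $\sum_k\|x^k-\bar x\|^2<\infty$ almost surely.
\end{proof}

\section{A nonconvergent example}
In this section, $n$ is a sufficiently large integer, and $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$. Set
\begin{gather*}
U:=n-2,\qquad \ell:=\log U,\qquad \delta:=1/\ell,\qquad T:=\frac{2\ell+8\log\ell}{U},\qquad T_-:=(1-\delta)T,\\
m:=\lceil\ell^3\rceil,\qquad R:=mU,\qquad W:=4U\ell,\qquad M:=U^5,\qquad N:=\lfloor U\ell/20\rfloor .
\end{gather*}

\subsection{The network}
The network is a ring of $N$ cells, indexed by $\nu$ modulo $N$. Each cell has $m$ \emph{trunk} links. Each trunk has $U$ \emph{access} links and one \emph{regulator} link of its own. All capacities are $1$. The sources are as follows.
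\begin{itemize}
\item[(a)] For each access link, a source of weight $\delta$ uses this link only.
\item[(b)] For each access link, a source of weight $1$ uses this link and its trunk.
\item[(c)] For each trunk of cell $\nu-1$, a source of weight $UW$ uses this trunk and all $R$ access links of cell $\nu$.
\item[(d)] For each trunk, a source of weight $(1-\frac92\delta)M$ uses the trunk and its regulator, and a source of weight $\frac92\delta M$ uses the regulator only.
\end{itemize}
A trunk carries $n$ sources, an access link $m+2$, and a regulator $2$. Hence the width is $n$.

The prices $W+1+\delta$ on the access links, $M$ on the regulators and $0$ on the trunks satisfy the KKT conditions, with trunk loads at most $\delta/4+1/m+1-\frac92\delta<1$. Every saturated link has a positive price and a source that uses no other link. The dual solution is therefore unique and nondegenerate.

Let $\rho_j=1$ and $\phi_{ij}=0$. Give all sources the same delay $\tau(t)$, where
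\begin{equation}\label{delay}
T_-\le\tau(t)\le T\quad\mbox{and}\quad t-\tau(t)\ \mbox{is nondecreasing}.
\end{equation}
The gain is then at most $T$. We consider solutions in which the access links, trunks and regulators of cell $\nu$ have common prices $P_\nu$, $Q_\nu$ and $Y_\nu$. With a hat denoting evaluation at $t-\tau(t)$, system \eqref{flow} becomes
\begin{align}
(\log P_\nu)'&=u_\nu-1, & u_\nu&:=\frac\delta{\hat P_\nu}+\frac1{\hat P_\nu+\hat Q_\nu}+\frac W{\hat P_\nu+\hat Q_{\nu-1}/R},\label{P}\\
(\log Q_\nu)'&=\frac U{\hat P_\nu+\hat Q_\nu}-d_\nu, & d_\nu&:=1-\frac{(1-\frac92\delta)M}{\hat Y_\nu+\hat Q_\nu}-\frac{W/m}{\hat P_{\nu+1}+\hat Q_\nu/R},\label{Q}
\end{align}
together with
\begin{equation}\label{Y}
(\log Y_\nu)'=\frac{\frac92\delta M}{\hat Y_\nu}+\frac{(1-\frac92\delta)M}{\hat Y_\nu+\hat Q_\nu}-1 .
\end{equation}
For $t\le0$ we prescribe the constant history
\begin{equation}\label{init}
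P_\nu=U\ell,\qquad Y_\nu=M,\qquad Q_0=U^2\ell^6,\qquad Q_\nu=e^{-U\ell/10}\quad(\nu\ne0).
\end{equation}

The mechanism is the following. A high trunk price in cell $\nu-1$ shuts off the sources (c). The access prices of cell $\nu$ then fall, and its sources (b) flood its trunks. The prices of these trunks start so low that they respond only after the flood is complete. They then overshoot, which triggers cell $\nu+1$. The sources (d) keep the trunks almost full, so that an overshoot decays slowly.

\begin{proposition}\label{prop:ring}
For all $\nu$ and all $t\ge0$,
$$\delta/2\le P_\nu\le2W,\quad \hat P_\nu\ge e^{-4\ell T}P_\nu,\quad P_\nu+Q_\nu\ge e^{-T},\quad Q_\nu\le U^3\ell^{10},\quad 4\delta\le d_\nu\le5\delta .$$
\end{proposition}

We say that cell $\nu$ \emph{peaks} at time $s\ge0$ if $Q_\nu(s)\ge U^2\ell^6$. It is \emph{charged} at $s$ if
$$P_\nu(s)\ge U\ell\qquad\mbox{and}\qquad U\ell/10\le-\log Q_\nu(s)\le3U\ell .$$

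\begin{lemma}[\textbf{Propagation}]\label{lem:prop}
Suppose that cell $\nu-1$ peaks at $s$ and cell $\nu$ is charged at $s$. Then cell $\nu$ peaks at some $s'\in[s+\ell,s+8\ell]$ such that $Q_\nu\le\delta$ on $[s,s'-T_-]$ and $\hat P_\nu(s')+\hat Q_\nu(s')\le1+6\delta$.
\end{lemma}

\begin{lemma}[\textbf{Recovery}]\label{lem:rec}
\mbox{}
\begin{itemize}
\item[(i)] If $\hat Q_{\nu-1}(t)\le U^2$ and $P_\nu(t)\le U\ell$, then $(\log P_\nu)'(t)\ge1$.
\item[(ii)] Suppose that cell $\nu$ peaks at $s$, that $(N-1)\ell\le s'-s\le8N\ell$, and that $Q_{\nu-1}\le U^2$ on $[s+0.35\ell^2,s'-T_-]$. Then $Q_\nu\le U^2$ on $[s+0.35\ell^2,s']$, and cell $\nu$ is charged at $s'$.
\end{itemize}
\end{lemma}

\subsection{The nonconvergence result and the threshold}

\begin{theorem}\label{thm:div}
For all sufficiently large $n$ and every delay satisfying \eqref{delay}, the solution with history \eqref{init} does not converge. More precisely, every source $i$ of type (b) satisfies
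$$\limsup_{t\to\infty}x_i(t)\ge\frac1{1+6\delta},\qquad \liminf_{t\to\infty}x_i(t)\le\frac2{U\ell}.$$
\end{theorem}

\begin{proof}
We construct times $0=\sigma_0<\sigma_1<\cdots$ such that cell $\nu$ (modulo $N$) peaks at $\sigma_\nu$, the gaps $\sigma_\nu-\sigma_{\nu-1}$ lie in $[\ell,8\ell]$, and
\begin{equation}\label{quiet}
Q_\nu\le U^2\quad\mbox{on}\quad
\begin{cases}
(-\infty,\ \sigma_\nu-T_-], & 1\le\nu<N,\\
[\sigma_{\nu-N}+0.35\ell^2,\ \sigma_\nu-T_-], & \nu\ge N .
\end{cases}
\end{equation}
Cell $0$ peaks at time $0$. Suppose that $\sigma_0,\dots,\sigma_\nu$ have been constructed. We claim that cell $\nu+1$ is charged at $\sigma_\nu$, and that the bound \eqref{quiet} for $\nu+1$ holds up to time $\sigma_\nu$.

For $\nu=0$ this is \eqref{init}. Let $1\le\nu\le N-2$. By \eqref{quiet}, $\hat Q_\nu\le U^2$ on $[0,\sigma_\nu]$, so Lemma \ref{lem:rec}(i) keeps $P_{\nu+1}\ge U\ell$ there. By \eqref{Q}, $-5\delta\le(\log Q_{\nu+1})'\le-3\delta$ on this interval. Since $5\delta\sigma_\nu\le40N\le2U\ell$, the claim follows. For $\nu\ge N-1$, apply Lemma \ref{lem:rec}(ii) to cell $\nu+1$ with $s=\sigma_{\nu+1-N}$ and $s'=\sigma_\nu$. Its hypotheses hold by \eqref{quiet} and because $s'-s$ is a sum of $N-1$ gaps.

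Lemma \ref{lem:prop} now provides $\sigma_{\nu+1}$ and extends \eqref{quiet} up to $\sigma_{\nu+1}-T_-$. This completes the induction. The sources (b) of cell $\nu+1$ have the rate $1/(\hat P_{\nu+1}+\hat Q_{\nu+1})$. This rate is at most $2/(U\ell)$ at $\sigma_\nu$ and at least $1/(1+6\delta)$ at $\sigma_{\nu+1}$. Every cell is visited infinitely often, which proves the theorem.
\end{proof}

\begin{theorem}\label{thm:main}
For all sufficiently large integers $n$,
$$2\log n-3\log\log n-4\ \le\ n\,\alpha^*(n)\ \le\ 2\log n+9\log\log n .$$
The same bounds hold if the definition of $\alpha^*(n)$ is restricted to Kelly's fair dual algorithm, or to the full version of \eqref{disc}. In both cases one may further require unit capacities, a common stepsize and a common constant delay.
\end{theorem}

\begin{proof}
The left side of \eqref{cond} increases with $\omega$. For $\omega=n$ and $\alpha=(2\log n-3\log\log n-4)/n$, we have $\exp(\alpha e^\alpha n)=(1+o(1))e^{-4}n^2/\log^3n$. So the left side tends to $96e^{-4}<2$, and Theorem \ref{thm:conv} gives the lower bound.

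Theorem \ref{thm:div} gives $\alpha^*(n)\le T\le(2\log n+9\log\log n)/n$. The choice $\tau\equiv T$ is Kelly's algorithm. For \eqref{disc}, take a constant integer delay $\tau_k^i=p\ge\ell$ and the stepsize $\rho=T/(p+1)$. After time is rescaled by $\rho$, this is \eqref{flow} with unit stepsizes and a delay that satisfies \eqref{delay}.
\end{proof}

\section{Conclusions}
We have determined, up to a relative error $O(\log\log n/\log n)$, the threshold gain for global convergence of the delayed entropic dual gradient method on proportional fairness problems of width $n$. It is asymptotic to $2(\log n)/n$, whereas local stability at a nondegenerate equilibrium only requires a gain below $\pi/2$. A stepsize rule that is independent of the network therefore needs some modification of the update, for instance a truncation as in \cite{CC,CCD}.

The example is asymptotic. The value of $n$ that our estimates need is enormous, and we make no claim about the smallest oscillating network. For random coordinate updates we have proved sufficiency only. The threshold for such updates, and the threshold for other utility functions, remain open.

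\section{Appendix: The missing proofs}

\noindent{\bf The proof of Proposition \ref{prop:elem}}:
Part (i) follows by expanding the squares. For (ii), let $g:=\sqrt z-\zeta^{-1/2}$ and $h:=\sqrt{z/\zeta}-1$. Then
$$\sqrt z\,(1/\zeta-1)=\zeta^{-1/2}h-g,\qquad 1/\zeta-1=h-\zeta^{-1/2}g,$$
and the Cauchy--Schwarz inequality gives the first claim. The second follows because $6(p-1)^2\ge p(p+1)$ for $p\ge2$.

For (iii), there are three cases. If $\zeta\ge1/6$, then (ii) gives $\sF\le7(\sG+\sH)$. If $\zeta<1/6$ and $z\le2\zeta$, then (ii) gives $\sF\le2\zeta(1+1/\zeta)(\sG+\sH)\le3(\sG+\sH)$. If $\zeta<1/6$ and $z>2\zeta$, then $\Phi(\zeta)-\Phi(z)\ge1/(2\zeta)$, while $\sF\le z/\zeta^2\le E/\zeta$.

\bigskip

\noindent{\bf The proof of Proposition \ref{prop:bound}}:
The derivative $(\log q_i)'(t)$ is a weighted average of the numbers $\rho_jv_j(t+\phi_{ij})$, $j\in J_i$. In particular,
\begin{equation}\label{slow}
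(\log q_i)'\ge-\alpha/T_i ,
\end{equation}
so $x_i(t)\ge e^{-\alpha}w_i/q_i(t)$ for $t\ge T_i$. Let $\underline q_i:=w_i\omega/(\Omega\bar c_i)$. If $t\ge T_i$ and $q_i(t)\le\underline q_i$, then for all $j\in J_i$,
$$v_j(t+\phi_{ij})\ge x_i(t)/\bar c_i-1\ge e^{-\alpha}\Omega/\omega-1>0 .$$
Hence $q_i$ reaches $[\underline q_i,\infty)$ in finite time and stays there. This gives the first bound in \eqref{apriori}, and the definition of $\omega$ gives the second. The third follows from \eqref{slow} and from $(\log q_i)'\le\alpha(\Omega-1)/T_i$.

For large $t$ we also have $x_i(t-\phi_{ij})\le w_i/\min_{[t-T_i,t]}y_j\le e^{\alpha\Omega}w_i/y_j(t)$. So $y_j$ decreases whenever it exceeds $e^{\alpha\Omega}\sum_{i\in I_j}w_i/c_j$. Thus $y$ and $v$ are bounded, and the remaining claims follow.

\bigskip

\noindent{\bf The proof of Lemma \ref{lem:energy}}:
We proceed in three steps.

\textbf{Step 1.} We have $c_jv_j(t)=\sum_{i\in I_j}(x_i(t-\phi_{ij})-\bar x_i)-s_j$ and $s_j\bar y_j=0$. Therefore
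$$\frac d{dt}\Gamma(y(t))=\sum_{j}\sum_{i\in I_j}(y_j(t)-\bar y_j)(x_i(t-\phi_{ij})-\bar x_i)-S(t).$$
Integrate, and shift time by $\phi_{ij}$ in the term $(i,j)$. The double sum becomes
$$\sum_i(q_i-\bar q_i)(x_i-\bar x_i)=\sum_iw_i(z_i-1)(1/\zeta_i-1)=H-G .$$
Apart from a constant, the shift produces the terms $-\int_{t-\phi_{ij}}^t(y_j(r+\phi_{ij})-\bar y_j)(x_i(r)-\bar x_i)\,dr$. They are bounded, and they tend to zero if $x(t)\to\bar x$. This proves \eqref{energy} and the last assertion of the lemma.

\textbf{Step 2.} Let $r:=t-\tau_i(t)$. By the reverse triangle inequality in $\RR^{J_i}$, the identity $(\sqrt{y_j})'=\frac12\rho_j\sqrt{y_j}\,v_j$ and the Cauchy--Schwarz inequality,
\begin{align*}
w_iH_i(t)=x_i(t)\Big(\sqrt{q_i(t)}-\sqrt{q_i(r)}\Big)^2
&\le x_i(t)\sum_{j\in J_i}\Big(\sqrt{y_j(t+\phi_{ij})}-\sqrt{y_j(r+\phi_{ij})}\Big)^2\\
&\le\frac{\Omega\bar c_i}{\omega}\sum_{j\in J_i}\frac{\rho_j^2T_i}4\int_{t+\phi_{ij}-T_i}^{t+\phi_{ij}}y_jv_j^2 .
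\end{align*}
Integrate in $t$ and sum over $i$. Since $\rho_jT_i\le\alpha$ and $\sum_{i\in I_j}\bar c_i\le\omega c_j$, we get
\begin{equation}\label{step2}
\int H\le\frac{\alpha^2\Omega}4\int\sum_jc_jy_jv_j^2+O(1).
\end{equation}

\textbf{Step 3.} As $\sum_{i\in I_j}\bar x_i+s_j=c_j$, the Cauchy--Schwarz inequality gives
$$c_jv_j(t)^2\le\sum_{i\in I_j}\frac{(x_i(t-\phi_{ij})-\bar x_i)^2}{\bar x_i}+s_j .$$
Multiply by $y_j(t)$, sum over $j$, integrate, and shift as in Step 1. Since $q_i(x_i-\bar x_i)^2/\bar x_i=w_iF_i$, we obtain $\int\sum_jc_jy_jv_j^2\le\int(F+S)+O(1)$. Together with \eqref{step2}, this is \eqref{error}.

\bigskip

\noindent{\bf The proof of Lemma \ref{lem:over}}:
By \eqref{apriori}, Proposition \ref{prop:elem}(iii) applies with $E=e^{\alpha(\Omega-1)}$. So it suffices to show that for every $i$,
\begin{equation}\label{updown}
\int[\Phi(\zeta_i)-\Phi(z_i)]_+\le6\alpha e^\alpha\int(G_i+H_i)+O(1).
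\end{equation}
The function $\psi(t):=\Phi(z_i(t))$ is bounded and Lipschitz. The integrand on the left is at most $\int_{t-T_i}^t[\psi']_-$. Hence the left side is at most
$$T_i\int[\psi']_-+O(1)=T_i\int[\psi']_++O(1).$$
If $z_i>1/3$, then $\psi'=0$. If $z_i\le1/3$, then $\zeta_i\le e^\alpha z_i\le1/2$, since $\alpha\le2/5$. In that case \eqref{slow} and Proposition \ref{prop:elem}(ii) give
$$T_i[\psi']_+\le\frac\alpha{z_i}\le\frac{\alpha e^\alpha}{\zeta_i}\le6\alpha e^\alpha(G_i+H_i).$$
This proves \eqref{updown}.

\bigskip

\noindent{\bf The proof of Proposition \ref{prop:ring}}:
We drop the index $\nu$.

\textbf{Step 1.} The logarithm of every price has derivative at least $-1$, so each delayed price is at most $e^T$ times the current one. If $P<\delta e^{-T}$, then source (a) alone overloads the access link, and $P$ increases. If $P+Q<e^{-T}$, then source (b) alone overloads both of its links, and $P+Q$ increases. Hence $P\ge\delta/2$ and $P+Q\ge e^{-T}$.

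\textbf{Step 2.} Since $t-\tau(t)$ is nondecreasing, the same decay bound gives $u(t)\le e^{1+T}u(r)\le3u(r)$ for $0\le r\le t\le r+1$. As $u(0)\le5$, we have $u\le15$ on $[0,1]$. For $t\ge1$ we have $\log(P(t)/P(t-1))\ge u(t)/3-1$. So, as long as $P\le4W$,
$$u\le3+3\log(8W/\delta)\le4\ell,\qquad\mbox{and hence}\qquad \hat P\ge e^{-4\ell T}P .$$
If in addition $P\ge2W$, then $u\le(\delta+1+W)/\hat P<1$. Therefore $P$ never exceeds $2W$, and these bounds hold for all $t$.

\textbf{Step 3.} Let $\lambda:=\log(Y/M)$. Consider the maximal interval starting at $0$ on which $|\lambda|\le1/U$ and $Q\le U^4$. There $M/(\hat Y+\hat Q)=1+O(1/U)$, and the last term of $d$ is at most $4\ell/m=o(\delta)$ by Step 2 for the next cell. Hence $4\delta\le d\le5\delta$.

By Step 1, $(\log Q)'\le Ue^T$, so $Q\le\exp(UTe^T)\hat Q\le2U^2\ell^8\hat Q$. If $Q\ge2U^3\ell^9$, then $\hat Q\ge U\ell$, and $Q$ decreases. Thus $Q\le U^3\ell^{10}$ on the interval.

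Now \eqref{Y} reads $\lambda'=e^{-\hat\lambda}-1+O(\ell^{10}/U^2)$. This gives $|\lambda'|\le2/U$, then $|\lambda-\hat\lambda|\le2T/U$, and finally $\lambda'=-\lambda+o(1/U)$, uniformly in $t$. So $|\lambda|\le1/(2U)$. Neither defining inequality of the interval can become an equality, and the interval is $[0,\infty)$.

\bigskip

\noindent{\bf The proof of Lemma \ref{lem:prop}}:
Write $P,Q$ for $P_\nu,Q_\nu$.

\textbf{Step 1: the access price falls.} Since $(\log Q_{\nu-1})'\ge-5\delta$, we have $Q_{\nu-1}\ge e^{-40}U^2\ell^6\ge RW/\delta$ on $[s,s+8\ell]$. By \eqref{P} and Proposition \ref{prop:ring}, on $[s+T,s+8\ell]$,
\begin{equation}\label{fall}
P'\le(1+\delta)e^{4\ell T}-(1-\delta)P\le-(1-\delta)(P-1-4\delta).
\end{equation}
Let $\theta_1$ be the first time after $s$ at which $P=1+5\delta$. From $P(s)\ge U\ell$ and $(\log P)'\ge-1$ we get $\theta_1\ge s+\ell$. From $P\le2W$ and \eqref{fall} we get $\theta_1\le s+3\ell$. Inequality \eqref{fall} also shows that
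$$P(t)\ge1+\delta e^{(\theta_1-t)/2}\quad\mbox{on }[s+T,\theta_1],\qquad P\le1+5\delta\quad\mbox{on }[\theta_1,s+8\ell].$$

\textbf{Step 2: the trunk price is still negligible.} We have $(\log Q)'\le\min\{2U,2U/P\}$. So on $[s,\theta_1+T]$ the function $\log Q$ rises by at most
$$4UT+2U\int_0^\infty\frac{dr}{1+\delta e^{r/2}}=4UT+4U\log(1+\ell)=o(U\ell).$$
Since the cell was charged at $s$, we have $Q<\delta$ on this interval. Also $-\log Q(\theta_1+T)\le3U\ell+4\ell$.

\textbf{Step 3: the overshoot.} Let $\theta_2$ be the first time after $\theta_1+T$ at which $Q=\delta$. For $\theta_1+T\le t\le\min\{\theta_2+T_-,s+8\ell\}$, the delayed time lies in $[\theta_1,\theta_2]$. Hence $\hat P+\hat Q\le1+6\delta$ and
$$(\log Q)'\ge\frac U{1+6\delta}-1\ge(1-7\delta)U .$$
It follows that $\theta_2\le\theta_1+4\ell\le s+7\ell$. At $s':=\theta_2+T_-$ we obtain
$$\log Q(s')\ge-\log\ell+(1-8\delta)(2\ell+8\log\ell)\ge2\ell+6\log\ell .$$
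So the cell peaks at $s'$, and the other two claims hold by construction.

\bigskip

\noindent{\bf The proof of Lemma \ref{lem:rec}}:
(i) Under the stated conditions, $u_\nu\ge W/(e^TU\ell+U)\ge2$.

(ii) Write $P,Q$ for $P_\nu,Q_\nu$. We have $\hat Q_{\nu-1}\le U^2$ on $[s+0.35\ell^2+T,s']$. By (i) and $P\ge\delta/2$, the price $P$ reaches $U\ell$ within time $2\ell$ and does not fall below it again. Thus
\begin{equation}\label{back}
P\ge U\ell\quad\mbox{on }[s+0.36\ell^2,s'] .
\end{equation}
On $[s,s+0.36\ell^2]$, the bound $(\log Q)'\ge-5\delta$ gives $Q\ge U^2e^{-1.8\ell}\ge4$. Hence $P+Q\ge4$ on all of $[s,s']$.

Consequently $Q\le e^{UT/4}\hat Q=U^{1/2}\ell^2\hat Q$ on $[s+2T,s']$. If $Q\ge U^2$ at such a time, then $\hat Q\ge U\ell$, and \eqref{Q} gives $(\log Q)'\le-3\delta$. Starting below $U^3\ell^{10}$, the price $Q$ therefore reaches $U^2$ by time
$$s+2T+\ell(\ell+10\log\ell)/3\le s+0.35\ell^2,$$
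and it stays at most $U^2$ until $s'$.

Finally, \eqref{back} gives $(\log Q)'\le-3\delta$ on $[s+\ell^2,s']$. Together with $Q(s+\ell^2)\le U^2$, $Q(s)\ge1$ and $(\log Q)'\ge-5\delta$, this yields
$$\frac{U\ell}{10}\le3(N-1)-5\ell\le-\log Q(s')\le40N\le2U\ell .$$
By this and \eqref{back}, the cell is charged at $s'$.

\end{document}
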